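# Minimax Rates for Recovering a Compactly Supported Common Density from the Densities of Heterogeneous Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurements from a group of subjects are often modeled as a shared random vector plus independent noise whose law varies between subjects. Zhitnikov, Mulayoff and Michaeli (2018) proposed to recover the shared density from the densities of $m$ subjects by keeping, at each frequency, the Fourier value of largest modulus. We determine how far this can be improved when the subject densities are known exactly, the noise is centered, and the common density has Sobolev smoothness $s$ and lives on the unit ball of $\mathbb R^d$, $d\ge2$. If the noise covariances have a density bounded above and below on $\{0\prec V\preceq I\}$, and the noise laws are otherwise arbitrary, then the minimax $L^2$ error has exact order $m^{-\min\{s/(d+1),\,1\}}$. The lower bound holds even if all covariances are revealed. The maximum-modulus rule attains this rate for $s\le2$ when the noise characteristic functions are nonnegative. However, on some $C^\infty$ density its error is of order $m^{-2/(d+1)}$ even under Gaussian noise, and in a planar example with symmetric noise it is inconsistent.

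## 1. Introduction

Group studies in neuroscience and medicine look for the part of a distribution that all subjects share. Zhitnikov et al. (2018) describe the $j$th subject by a random vector $x_j=u+v_j$, where $u$ is common and each noise term $v_j$ has its own unknown law. They prove that the covariance of $u$ can be estimated consistently if the noise covariances are bounded and diverse: in every direction, the noise variance must be arbitrarily small with positive probability. For the probability density function (pdf) of $u$, they propose the *maximum-modulus rule*, which copies each Fourier value from the subject in which its modulus is largest. They support this rule by experiments, leaving open how many subjects it needs and whether another method needs fewer.

Earlier work does not answer these questions. The rule comes from imaging (Garrel et al., 2012; Delbracio & Sapiro, 2015), where its accuracy and the danger of phase distortion were studied empirically. Discrete images can be recovered exactly from a few generic finite blurs (Harikumar & Bresler, 1999), but this gives no guarantee that is uniform over the blurs. Deconvolution with unknown noise typically uses a sample of pure noise (Neumann, 1997; Johannes, 2009), replicated measurements (Delaigle & Meister, 2008), or independence between blocks of noise coordinates (Gassiat et al., 2022). None of these is available here. Geometrically, the closest problem is tomography with finitely many projections, in which some functions, called ghosts, are invisible (Smith et al., 1977; Logan, 1975; Natterer, 1986). There the projections are observed, whereas here they are corrupted by unknown convolutions. To our knowledge, no rate in the number of subjects, upper or lower, was known for the common density problem.

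In this paper we find the minimax rate for compactly supported densities and centered noise. For a common density of smoothness $s$, and noise covariances whose density is bounded above and below, it is
$$m^{-\min\{s/(d+1),\,1\}},$$
with no logarithmic factor. We also find the minimax exponent for a wider family of covariance laws. The lower bound comes from two populations with different common densities whose subjects, with constant probability, all have *identical* densities. The matching estimator is consistent under the diversity condition of Zhitnikov et al., without any symmetry of the noise. Finally, we show that the maximum-modulus rule stops improving at smoothness two, and that symmetry of the noise does not make it consistent.

## 2. Problem formulation

Let $d\ge2$, let $B_\varrho$ be the ball of radius $\varrho$ about the origin, and put $B=B_1$. We write
$$\varphi_f(t)=\int e^{\mathrm i t^\top x}f(x)\,dx,\qquad \|f\|_{H^s}^2=\int(1+|t|)^{2s}|\varphi_f(t)|^2dt .$$
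For $s>0$, let $\mathcal F$ be the set of pdfs supported in $B$ with $\|p\|_{H^s}\le L$. The radius $L$ is fixed and exceeds a constant $L_0(d,s)$.

The common component $u$ has pdf $p$ and covariance $\Sigma_u$. The noise laws $\nu_1,\nu_2,\dots$ are i.i.d. random probability measures. Each has mean zero and covariance $V_j\preceq I$, and $P$ denotes the distribution of $V_j$. As in Zhitnikov et al. (2018), we observe the subject pdfs
$$p_{x_j}=p*\nu_j,\qquad j=1,\dots,m,$$
and hence their covariances $\Sigma_{x_j}=\Sigma_u+V_j$. The minimax risk is
$$R_m(P)=\inf_{\hat p}\ \sup\ \mathbb E\|\hat p-p\|_2 ,$$
where the supremum is over $p\in\mathcal F$ and all distributions of $\nu_j$ for which $V_j\sim P$. A lower bound on $R_m(P)$ also applies when only samples from the subjects are observed. Constants $c,C>0$ may depend on $d,s,L,P$, but not on $m$.

### 2.1. Quantifying diversity

The diversity condition of Zhitnikov et al. is
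$$P(q^\top Vq\le\epsilon)>0\quad\text{for all unit }q\text{ and all }\epsilon>0. \tag{1}$$
To quantify it, let $F(q,\theta,\epsilon)=P\big(\min_{|t-q|\le\theta}t^\top Vt\le\epsilon\big)$. For $a>0$ and $b\ge0$, we say that $P$ has *type* $(a,b)$ if
$$c\,\theta^b\epsilon^a\le F(q,\theta,\epsilon)\le C\,\theta^b\epsilon^a\quad\text{for all unit }q,\ \ 0<\theta\le\tfrac12,\ \ 0<\epsilon\le\theta^2 . \tag{2}$$
Throughout, we put
$$\gamma=2a+b,\qquad r=\min\{s/\gamma,\ 1/a\}.$$
For $0<\epsilon\le1$, condition (2) implies
$$c\,\epsilon^{\gamma/2}\le P(q^\top Vq\le\epsilon)\le C\epsilon^{\gamma/2},\qquad P(\lambda_{\min}(V)\le\epsilon)\le C\epsilon^a . \tag{3}$$
Indeed, $|V^{1/2}q|\le|V^{1/2}t|+|t-q|$, so for $\epsilon\le1/4$ the first probability lies between $F(q,\sqrt\epsilon/2,\epsilon/4)$ and $F(q,\sqrt\epsilon,\epsilon)$. For the second, cover the sphere by finitely many balls of radius $1/2$.

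We call $P$ *regular* if it has type $(a,d-1)$ and, for some $\epsilon_0>0$,
$$P(dV)\le C\det(V)^{a-1}dV\quad\text{on }\{\lambda_{\min}(V)\le\epsilon_0\}. \tag{4}$$
We will use (4) through a change of scale along the first axis. For $T\ge1$, let
$$A=\operatorname{diag}(1/T,1,\dots,1),\qquad W=A^{-1}VA^{-1}. \tag{5}$$
Then $W_{11}=T^2V_{11}$ and $\lambda_{\min}(W)\ge\lambda_{\min}(V)$. The lower right $(d-1)\times(d-1)$ block of $W$ is $\preceq I$.

**Lemma 1.** *Assume (4), and let $\gamma=2a+d-1$. For all $T,\Lambda\ge1$ and $\epsilon>0$,*
$$P\big(\lambda_{\min}(V)\le\epsilon_0,\ W_{11}\le\Lambda,\ \lambda_{\min}(W)\le\epsilon\big)\le CT^{-\gamma}\Lambda^{d\gamma/2}\epsilon^a .$$
*Moreover, the upper inequality in (2) holds with $b=d-1$.*

*Proof.* On this event $\operatorname{tr}W\le d\Lambda$, so $U=W/(d\Lambda)$ satisfies $U\preceq I$ and $\lambda_{\min}(U)\le\epsilon$. The map $U\mapsto DUD^\top$ on symmetric matrices has Jacobian $|\det D|^{d+1}$. Hence
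$$\det(V)^{a-1}dV=T^{-\gamma}(d\Lambda)^{d\gamma/2}\det(U)^{a-1}dU .$$
Under $\det(U)^{a-1}dU$, the eigenvalues have density proportional to $\prod_i\lambda_i^{a-1}\prod_{i<j}|\lambda_i-\lambda_j|$, which is at most $\prod_i\lambda_i^{a-1}$ on $[0,1]^d$. Integration gives the first claim.

For the second, we may take $q=e_1$, since (4) is preserved by rotations. We may also assume $4\epsilon\le\epsilon_0$, since otherwise $\theta$ and $\epsilon$ are bounded below. Let $T=1/\theta$. If $|t-e_1|\le\theta$ and $t^\top Vt\le\epsilon$, then $\lambda_{\min}(V)\le4\epsilon$, $W_{11}\le4$, and $\lambda_{\min}(W)\le\epsilon/|At|^2\le4\epsilon/\theta^2$. The first claim gives $F\le C\theta^{d-1}\epsilon^a$. ∎

### 2.2. Examples

If $P$ dominates a multiple of a rotation-invariant law under which $\lambda_{\min}\le\epsilon$ has probability at least $c\epsilon^a$, then the lower inequality in (2) holds with $b=d-1$. To see this, take $t$ to be a bottom eigenvector. Together with Lemma 1, this shows that the following laws are regular.

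- Any density bounded above and below on $\{0\prec V\preceq I\}$. Here $a=1$ and $\gamma=d+1$.
- A nondegenerate Wishart law with $n\ge d$ degrees of freedom, conditioned on $V\preceq I$. Here $a=(n-d+1)/2$ and $\gamma=n$.
- The *planar simulation law* of Zhitnikov et al. (2018, Section 5.1). It has a uniform orientation and independent eigenvalues uniform on $[0,\sigma]$ and $[\sigma,2\sigma]$, where we take $\sigma\le1/2$. Its density is proportional to $1/(\lambda_{\max}-\lambda_{\min})$, so $a=1$ and $\gamma=3$.

Other types arise when the noise is small in several directions at once. Let $V$ equal $\lambda I$ on a uniform $k$-dimensional subspace and $I$ on its complement, with $\lambda$ independent and $\mathbb P(\lambda\le\epsilon)=\epsilon^a$. This law has type $(a,d-k)$, because the subspace passes within $\theta$ of $q$ with probability of order $\theta^{d-k}$.

## 3. Lower bound for common density estimation

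We begin with the idea. A feature of $p$ that oscillates at frequency $T$ along $e_1$ is strongly attenuated unless $V_{11}\lesssim T^{-2}$. By (3), a group of $m\ll T^\gamma$ subjects usually contains no such subject. But the data are exact, so attenuation alone hides nothing. What remains of the feature must be cancelled exactly by changing the noise laws. These must stay nonnegative and keep their covariances, some of which are nearly singular.

As in other lower bounds for unknown noise (e.g., Neumann, 1997), we move a convolution factor between signal and noise. We take this factor to be a *signed* measure, which lets it alter high frequencies without adding variance. The main task is to show that almost every subject can absorb its negative part.

**Theorem 1 (Lower bound).** *Let $P$ have type $(a,b)$.*

1. *If $P$ is regular, or if $s\ge\gamma/a$, then $R_m(P)\ge c\,m^{-r}$ for all $m\ge1$.*
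2. *In all cases, $R_m(P)\ge c_\xi\,m^{-r-\xi}$ for every $\xi>0$. This holds even if all noise laws are supported in a fixed ball whose radius depends only on $d$.*

*Both bounds remain true if the estimator is told $P,\Sigma_u,V_1,\dots,V_m$, and if every noise law must have a density and a nonnegative characteristic function.*

### 3.1. The two common densities

Fix an even $C^\infty$ pdf $\beta$ supported in $B_{0.1}$ and an integer $N\ge2$. Put $g=\partial_1^{2N}\beta$. This function is even, and its moments of order at most three vanish. For a function $f$, write $f^A(x)=Tf(A^{-1}x)$, with $A$ as in (5). Let $\psi$ be the uniform pdf on $B_{0.7}$, and let $\Sigma_\psi\preceq I$ be its covariance. For $\alpha>0$ and $0<\omega\le1/4$, define
$$\mu_0=(1-\omega)\delta_0+\omega\psi,\qquad \mu_1=\mu_0+\alpha g^A .$$
Both measures have mass one, mean zero and second moment matrix $\omega\Sigma_\psi$. In this section, constants may also depend on $N$, but not on $T,\alpha,\omega$ or $V$.

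**Lemma 2.** *There are $T_0,K\ge2$ with the following property. If $T\ge T_0$, $\alpha\le1/K$ and $\omega\ge K\alpha T^{-2N}$, then $\varphi_{\mu_0},\varphi_{\mu_1}>0$. Moreover, for some pdf $w$, the functions $p_i=w*\mu_i$ lie in $\mathcal F$, have the same covariance, and satisfy $\|p_1-p_0\|_2\ge c\,\alpha T^{-s}$.*

*Proof.* Take $K\ge4\|g\|_1$, so that $1/4\le\varphi_{\mu_i}\le2$. Fix an even $C^\infty$ pdf $w_0$ supported in $B_{0.3}$, with $w_0\ge2c_0>0$ on $B_{0.2}$. Let
$$w_1(x)=c_0T^{-s}\frac{\beta(x)}{\|\beta\|_\infty}\sin(Tx_1),\qquad w=w_0+w_1 .$$
Since $w_1$ is odd, $w$ is a pdf. Its $H^s$ norm is bounded in terms of $d$ and $s$ alone, and we take $L_0$ to be twice this bound. The functions $p_i$ are then supported in $B$, have mass one and equal covariances, and satisfy $\|p_i\|_{H^s}\le L$.

Clearly $p_0\ge0$. For $p_1$, write
$$p_1=\big[(1-\omega)w+\alpha\,w_1*g^A\big]+\big[\omega\,w*\psi+\alpha\,w_0*g^A\big].$$
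The function $\alpha\,w_1*g^A$ is bounded by $c_0/4$ and supported in $B_{0.2}$, where $w\ge c_0$. So the first bracket is nonnegative. Next, $w_0*g^A=T^{-2N}(\partial_1^{2N}w_0)*\beta^A$ is bounded by $CT^{-2N}$ and supported in $B_{0.4}$, where $w*\psi=1/|B_{0.7}|$. So the second bracket is nonnegative for large $K$.

Finally, $w_0*g^A$ is even and $w_1*g^A$ is odd, so $\|p_1-p_0\|_2\ge\alpha\|w_1*g^A\|_2$. On the ball $|t-Te_1|\le1$, for large $T_0$,
$$|\varphi_{w_1}(t)|=cT^{-s}|\varphi_\beta(t-Te_1)-\varphi_\beta(t+Te_1)|\ge c'T^{-s}$$
and
$$|\varphi_{g^A}(t)|=(t_1/T)^{2N}|\varphi_\beta(At)|\ge4^{-N}\cos(0.2).$$
Plancherel's identity completes the proof. ∎

### 3.2. The noise laws

Fix a radial, compactly supported $C^\infty$ pdf $\phi$ with covariance $I$ and $\varphi_\phi\ge0$. A rescaled self-convolution of a radial bump has these properties. For $S\succ0$, let $\phi_S$ be the pdf of $S^{1/2}X$ with $X\sim\phi$, and let $G_S$ be the $\mathcal N(0,S)$ pdf.

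**Lemma 3.** *If $S\succ0$ and its lower right $(d-1)\times(d-1)$ block is $\preceq I$, then pointwise*
$$|\phi_S*g|\le C(1+S_{11})^{-N}G_{S+I}.$$

*Proof.* Let $y=(S+I)^{-1}e_1$ and $\kappa=e_1^\top y=|S^{1/2}y|^2+|y|^2$. Since $e_1=Sy+y$, we can split the derivatives between the two factors:
$$\phi_S*g=\sum_{n=0}^{2N}\binom{2N}{n}\,(\partial_{Sy}^{\,n}\phi_S)*(\partial_y^{\,2N-n}\beta).$$
Differentiating $\phi_S$ along $Sy$ amounts to differentiating $\phi$ along $S^{1/2}y$. As $\phi$ and $\beta$ are smooth and compactly supported,
$$|\partial_{Sy}^n\phi_S|\le C\kappa^{n/2}G_S,\qquad|\partial_y^{2N-n}\beta|\le C\kappa^{N-n/2}G_I .$$
Thus $|\phi_S*g|\le C\kappa^NG_{S+I}$.

Now $1/\kappa$ is the minimum of $\tau^\top(S+I)\tau$ over $\tau=e_1+\tau'$ with $\tau'\perp e_1$. For such $\tau$, the block condition gives $\sqrt{S_{11}}\le|S^{1/2}\tau|+|\tau'|$. Hence $1+S_{11}\le2\tau^\top(S+I)\tau$, and $\kappa\le2/(1+S_{11})$. ∎

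Call a matrix $V$ *blind* if there is a pdf $z$ with covariance $\tilde V=V-\omega\Sigma_\psi$ such that $\varphi_z\ge0$ and $z*\mu_1\ge0$. In that case, both $z*\mu_0$ and $z*\mu_1$ are centered pdfs with covariance exactly $V$.

**Lemma 4.** *There is a constant $K$ such that, if $\alpha\le1/K$ and $2\omega I\preceq V\preceq I$, then each of the following implies that $V$ is blind:*
$$\omega\ge K\alpha T\,(1+W_{11})^{-N}, \tag{6}$$
$$\lambda_{\min}(W)\ge K\alpha\,(1+W_{11})^{-N}. \tag{7}$$
*The pdf $z$ depends measurably on $V$. Under (6), it is supported in a ball whose radius depends only on $d$.*

*Proof.* Put $\tilde W=A^{-1}\tilde VA^{-1}$, so that $W/2\preceq\tilde W\preceq W$.

Under (6), take $z=\phi_{\tilde V}=(\phi_{\tilde W})^A$. Lemma 3 gives $\|z*g^A\|_\infty\le CT(1+W_{11})^{-N}$. Any $x$ in the support of $z*g^A$ is within $0.1$ of $\tilde V^{1/2}y$ for some $y\in\operatorname{supp}\phi$. Since $\tilde V\preceq I$,
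$$(z*\psi)(x)\ge\mathbb P(|X-y|\le0.6)/|B_{0.7}|\ge c ,$$
where $c>0$ by compactness of $\operatorname{supp}\phi$. For large $K$ we obtain $\omega\,z*\psi\ge\alpha|z*g^A|$, and so $z*\mu_1\ge0$.

Under (7), we give $z$ a small exponential tail. Let $\zeta$ be the pdf of $M^{1/2}X'$, where $M=\tilde W+I$ and $X'$ has independent Laplace coordinates of variance one. For a constant $K_1$ chosen below, and $K\ge8K_1$, set
$$\eta=K_1\alpha(1+W_{11})^{-N},\qquad S=\tilde W-\frac{\eta}{1-\eta}I,\qquad z_0=(1-\eta)\phi_S+\eta\zeta .$$
We have $8\eta\le\min\{1,\lambda_{\min}(W)\}$, so $W/4\preceq S\preceq\tilde W$. The pdf $z_0$ has a nonnegative characteristic function, and its covariance is $(1-\eta)S+\eta M=\tilde W$.

Since $M/4\preceq S+I\preceq M$, we have $G_{S+I}\le2^dG_M\le C\zeta$. Since $M\succeq I$, the function $\log\zeta$ is $\sqrt{2d}$-Lipschitz. Using Lemma 3 and the compact support of $g$, we get
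$$|\phi_S*g|\le C_1(1+W_{11})^{-N}\zeta,\qquad|\zeta*g|\le C_1\zeta ,$$
where $C_1$ does not depend on $K_1$. Choose $K_1=2C_1$. Then
$$\alpha|z_0*g|\le\tfrac12\eta\zeta+\alpha C_1\eta\zeta\le\tfrac34\eta\zeta\le(1-\omega)z_0 .$$
Therefore $z=z_0^A$ has covariance $\tilde V$ and satisfies $z*\mu_1\ge0$. ∎

*Proof of Theorem 1.* Let $K$ be the larger of the constants in Lemmas 2 and 4. Suppose that the parameters satisfy Lemma 2, and that Lemma 4 applies on a set $\mathcal B$ with $P(\mathcal B)\ge1-1/(2m)$.

For $i=0,1$, define population $i$ as follows. Its common pdf is $p_i$. Each subject draws $V\sim P$, and receives the noise pdf $z*\mu_{1-i}$ if $V\in\mathcal B$ and $\phi_V$ otherwise. All these pdfs have covariance $V$ and a nonnegative characteristic function.

Couple the populations by using the same $V_1,\dots,V_m$. A subject with $V\in\mathcal B$ has the pdf $w*\mu_0*\mu_1*z$ in both. With probability at least $1/2$, the two data sets are therefore identical, as are $\Sigma_u$ and all the $V_j$. The triangle inequality gives
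$$R_m(P)\ge\tfrac14\|p_1-p_0\|_2\ge c\,\alpha T^{-s}. \tag{8}$$
We apply this with three choices of parameters.

*Low frequency.* Take $N=2$, $T=T_0$, $\alpha=c_1m^{-1/a}$ and $\omega=K\alpha T_0$. Condition (6) always holds, and (3) gives $P(\lambda_{\min}(V)<2\omega)\le Cc_1^a/m$. For small $c_1$, (8) yields $R_m(P)\ge c\,m^{-1/a}$, with bounded noise.

*High frequency, regular $P$.* Choose $N$ with $Na>d\gamma/2$. Take $\alpha=\min\{\epsilon_0,1/4\}/K$ and $\omega=K\alpha T^{-2N}$. By (3), $P(\lambda_{\min}(V)<2\omega)\le CT^{-\gamma}$. If (7) fails and $2^n\le1+W_{11}<2^{n+1}$, then $\lambda_{\min}(V)\le\lambda_{\min}(W)\le\epsilon_02^{-Nn}$. By Lemma 1,
$$P\big((7)\text{ fails}\big)\le CT^{-\gamma}\sum_{n\ge0}2^{n(d\gamma/2-Na)}\le CT^{-\gamma}.$$
Taking $T$ to be a large constant times $m^{1/\gamma}$ yields $R_m(P)\ge c\,m^{-s/\gamma}$. Together with the first choice, this proves part 1.

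*High frequency, general $P$.* Fix $\xi'\in(0,1)$ and choose $N$ with $(2N\xi'-1)a\ge\gamma$. Take $\alpha=1/(4K)$ and $\omega=K\alpha T^{1-2N\xi'}$. Condition (6) holds whenever $V_{11}\ge T^{-2(1-\xi')}$. By (3), this inequality and $\lambda_{\min}(V)\ge2\omega$ both hold outside an event of probability $CT^{-(1-\xi')\gamma}$. Taking $T$ to be a large constant times $m^{1/((1-\xi')\gamma)}$ yields $R_m(P)\ge c\,m^{-s/((1-\xi')\gamma)}$, with bounded noise. Since $\xi'$ is arbitrary, this and the first choice prove part 2. ∎

## 4. Optimal common density estimation

For any centered noise law $\nu$ with covariance $V$, Taylor's formula gives
$$|1-\varphi_\nu(t)|\le\min\{2,\ t^\top Vt/2\}. \tag{9}$$
A subject is thus reliable at frequency $t$, in both modulus and phase, when $t^\top V_jt$ is small. We identify such subjects by first estimating $\Sigma_u$ with a semidefinite program. We also do not need a reliable subject at every frequency. Since $p$ has compact support, one frequency in each cube of a fixed grid determines it, and we may choose that frequency to suit the subjects.

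Let $\ell=1/(2d)$. For $k\in\ell\mathbb Z^d$, let $Q_k$ be the closed cube of side $\ell$ centered at $k$.

> **Algorithm 1** Common density estimation from selected frequencies
>
> **Input:** The pdfs $p_{x_1},\dots,p_{x_m}$.
>
> 1. Choose $\hat\Sigma$ to maximize $\operatorname{tr}S$ subject to $0\preceq S\preceq\Sigma_{x_j}$ for all $j$.
> 2. For each $k$, choose $(j_k,t_k)$ to minimize $t^\top(\Sigma_{x_j}-\hat\Sigma)t$ over $j\le m$ and $t\in Q_k$. Let $y_k$ be the value at $t_k$ of the characteristic function of subject $j_k$.
> 3. Choose $\hat p$ to minimize $\sum_k|\varphi_f(t_k)-y_k|^2$ over real $f\in L^2(B)$.
>
> **Output:** $\hat p$.

Ties are broken measurably. The output may be projected onto the closed convex set of pdfs in $L^2(B)$, which cannot increase its error. The algorithm does not use $s$, $L$ or $P$.

### 4.1. Group consistency and rate

**Theorem 2 (Matching upper bound).** *Let the noise laws be centered, with $V_j\preceq I$.*

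1. *If (1) holds and $p$ is a square-integrable pdf supported in $B$, then $\|\hat p-p\|_2\to0$ almost surely.*
2. *If the lower inequality in (2) holds, then $\mathbb E\|\hat p-p\|_2^2\le Cm^{-2r}$ for all $p\in\mathcal F$.*

*Consequently, $R_m(P)\asymp m^{-r}$ for every regular $P$, and $R_m(P)=m^{-r+o(1)}$ for every $P$ of type $(a,b)$.*

We need two lemmas. The first collects classical sampling inequalities, due in essence to Duffin & Eachus (1942) and Plancherel & Pólya (1937).

**Lemma 5.** *Let $f\in L^2(B)$ and $s\ge0$. For any points $t_k\in Q_k$,*
$$c\|f\|_2^2\le\sum_k|\varphi_f(t_k)|^2,\qquad\sum_k(1+|k|)^{2s}\max_{Q_k}|\varphi_f|^2\le C\|f\|_{H^s}^2 .$$

*Proof.* Parseval's identity gives $\sum_k|\varphi_f(k)|^2=(2\pi/\ell)^d\|f\|_2^2$. Summing over nonzero multi-indices $n$,
$$\varphi_f(t_k)-\varphi_f(k)=\sum_{n\ne0}\frac{(\mathrm i(t_k-k))^n}{n!}\,\varphi_{x^nf}(k).$$
Since $\|x^nf\|_2\le\|f\|_2$, this sequence has $\ell^2$ norm at most $(e^{1/4}-1)(2\pi/\ell)^{d/2}\|f\|_2$. The first inequality follows because $e^{1/4}-1<1$.

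For the second, take $\chi\in C_c^\infty$ equal to one on $B$. Then $\varphi_f=(2\pi)^{-d}\varphi_f*\varphi_\chi$, and Cauchy–Schwarz gives
$$\max_{Q_k}|\varphi_f|^2\le C\int|\varphi_f(t)|^2(1+|t-k|)^{-2s-d-1}dt .$$
Now use $1+|k|\le(1+|t|)(1+|t-k|)$ and sum over $k$. ∎

Let $\theta_0=1/(12d)$, fix a finite $\theta_0$-net $\mathcal Q$ of the unit sphere, and put
$$H=\hat\Sigma-\Sigma_u,\qquad Y=\max_{q\in\mathcal Q}\ \min_{j\le m}\ \min_{|t-q|\le\theta_0}t^\top V_jt,\qquad Z_k=\min_{j\le m}\ \min_{t\in Q_k}t^\top V_jt .$$

**Lemma 6.** *In operator norm, $\|H\|\le2dY$.*

*Proof.* The matrix $\Sigma_u$ is feasible in step 1, so $\operatorname{tr}H\ge0$. Hence $\lambda_{\max}(H)\ge\|H\|/d$. Feasibility of $\hat\Sigma$ gives $H\preceq V_j$ for all $j$. Choose $q\in\mathcal Q$ within $\theta_0$ of a top unit eigenvector of $H$. For every $j$ and every $t$ with $|t-q|\le\theta_0$,
$$t^\top V_jt\ge t^\top Ht\ge\lambda_{\max}(H)-6\theta_0\|H\|\ge\|H\|/(2d).\qquad∎$$

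*Proof of Theorem 2.* Let $M_k=\max_{Q_k}|\varphi_p|$. By Lemma 5, the map $f\mapsto(\varphi_f(t_k))_k$ is bounded above and below, uniformly in the choice of points. Also $|y_k|\le M_k$, so $(y_k)$ is square summable. Step 3 is therefore an orthogonal projection onto a closed real subspace, and
$$\|\hat p-p\|_2^2\le C\sum_k|y_k-\varphi_p(t_k)|^2 .$$
Since $\Sigma_{x_j}-\hat\Sigma=V_j-H$, step 2 gives $t_k^\top V_{j_k}t_k\le Z_k+2(1+|k|)^2\|H\|$. Combining this with (9) and Lemma 6,
$$\|\hat p-p\|_2^2\le C\sum_kM_k^2\,\min\{1,\ Z_k+(1+|k|)^2Y\}^2 . \tag{10}$$
Under (1), $Y$ and each $Z_k$ tend to zero almost surely. As $\sum_kM_k^2<\infty$, dominated convergence proves part 1.

For part 2, note that $Z_0=0$. For $k\neq0$, the cube $Q_k$ contains the ball of radius $\ell/2$ about $k$. Thus, for $\epsilon\le\ell^2/4$,
$$P\Big(\min_{t\in Q_k}t^\top Vt\le\epsilon\Big)\ge F\Big(\frac k{|k|},\frac{\ell}{2|k|},\frac{\epsilon}{|k|^2}\Big)\ge c\,|k|^{-\gamma}\epsilon^a .$$
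By monotonicity, the resulting lower bound extends to $\epsilon\le1$ with a smaller $c$. Hence $\mathbb P(Z_k>\epsilon)\le\exp(-cm|k|^{-\gamma}\epsilon^a)$ for $\epsilon\le1$. Likewise $Y\le1$ and $\mathbb P(Y>\epsilon)\le|\mathcal Q|\exp(-cm\epsilon^a)$.

Integrating these tails, and using $\gamma\ge2a$ and then $r\le\min\{1/a,s/\gamma\}$, we obtain
$$\mathbb E\min\{1,Z_k+(1+|k|)^2Y\}^2\le C\min\Big\{1,\frac{(1+|k|)^\gamma}{m}\Big\}^{2/a}\le C(1+|k|)^{2s}m^{-2r}.$$
Substituting into (10) and applying Lemma 5 proves part 2. The last statement follows from Theorem 1. ∎

### 4.2. Approximate inputs and Gaussian noise

The upper bound tolerates polynomially small input errors. Suppose that each $\Sigma_{x_j}$ is replaced by a matrix between $\Sigma_{x_j}$ and $\Sigma_{x_j}+\epsilon I$. Suppose also that $y_k$ is known to within $\epsilon$ for $|k|\le m^{1/\gamma}$, and is set to zero otherwise. Then $\Sigma_u$ remains feasible and $H\preceq V_j+\epsilon I$, so the proof applies with $Y+C\epsilon$ in place of $Y$. The discarded cubes cost at most $Cm^{-s/\gamma}$, by Lemma 5. The root mean square error is therefore at most
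$$Cm^{-r}+C\epsilon\big(m^{2/\gamma}+m^{d/(2\gamma)}\big).$$

The dependence of the exponent on $d$ comes from not knowing the shape of the noise. If the noise is known to be Gaussian, multiply the characteristic function of the first subject by $\exp\{t^\top(\Sigma_{x_1}-\hat\Sigma-\epsilon I)t/2\}$. The result is $\varphi_p(t)\exp\{-t^\top(H+\epsilon I)t/2\}$, whose $L^2$ error is at most $C\epsilon^{\min\{s,2\}/2}$ when $\|H\|\le\epsilon$. Taking $\epsilon$ to be a large multiple of $m^{-1/a}$ gives error $O(m^{-\min\{s,2\}/(2a)})$ at any fixed confidence level.

## 5. The maximum-modulus rule

We now study the rule in Eq. (25) of Zhitnikov et al. (2018). Its raw output $\tilde p$ satisfies $\varphi_{\tilde p}=\varphi_p\Phi_m$, where $\Phi_m(t)$ is the value of largest modulus among $\varphi_{\nu_1}(t),\dots,\varphi_{\nu_m}(t)$, with ties broken by index. Their algorithm then takes the positive part and normalizes it. To cover every normalization, we prove lower bounds for
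$$\mathcal E(\tilde p,p)=\inf_{\lambda\ge0}\|\lambda\tilde p_+-p\|_{L^2(B)}\le\|\tilde p-p\|_2 .$$

**Theorem 3 (Saturation and inconsistency).**

1. *If $P$ has type $(a,b)$ and all $\varphi_{\nu_j}$ are nonnegative, then $\mathbb E\|\tilde p-p\|_2^2\le Cm^{-2\min\{s,2\}/\gamma}$ for all $p\in\mathcal F$.*
2. *There is a $C^\infty$ pdf $p$ supported in $B$ such that, for Gaussian noise with any $P$ of type $(a,b)$, we have $\mathbb P(\mathcal E(\tilde p,p)\ge c\,m^{-2/\gamma})\ge1/2$ for all large $m$.*
3. *For $d=2$, there are a $C^\infty$ pdf $p$ supported in $B$ and i.i.d. symmetric noise pdfs, whose covariances follow a planar simulation law, such that $\mathbb P(\mathcal E(\tilde p,p)\ge c)\to1$.*

For regular $P$ and nonnegative noise characteristic functions, the raw rule therefore has the optimal rate when $s\le2$, and loses a power of $m$ on some densities of every smoothness $s>2$. Part 3 rests on the fact that a symmetric law has a real characteristic function, but its phase can be $\pi$ as well as $0$.

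*Proof.* Put $h_m(q)=\min_{j\le m}q^\top V_jq$ for unit $q$.

*Part 1.* By (3), $\mathbb P(h_m(q)>\epsilon)\le\exp(-cm\epsilon^{\gamma/2})$, so $\mathbb Eh_m(q)^2\le Cm^{-4/\gamma}$. Here $\Phi_m=\max_j\varphi_{\nu_j}$, and (9) gives
$$\mathbb E|1-\Phi_m(t)|^2\le C\min\{1,|t|m^{-1/\gamma}\}^4\le C(1+|t|)^{2s}m^{-2\min\{s,2\}/\gamma}.$$
Integrate against $|\varphi_p|^2$.

*Part 2.* Take $p$ radial, smooth, and proportional to $1-|x|^2$ on $B_{1/2}$. On that ball, $p$ and $\Delta p$ are linearly independent. So there is a smooth radial $\chi$ supported in $B_{1/2}$ with $\langle p,\chi\rangle=0$ and $\langle\Delta p,\chi\rangle=2$.

For Gaussian noise, $\Phi_m(t)=\exp\{-|t|^2h_m(t/|t|)/2\}$. The functions $h_m$ are 2-Lipschitz and tend to zero almost surely at each point. Hence $\max h_m\to0$ and $\tilde p\to p$ uniformly, almost surely. Let $\bar h$ be the average of $h_m$ over the sphere. Since $\varphi_p\varphi_\chi$ is radial and rapidly decreasing, expanding the exponential in polar coordinates gives
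$$\langle\tilde p,\chi\rangle=\langle p,\chi\rangle+\tfrac12\bar h\langle\Delta p,\chi\rangle+O(\bar h\max h_m)=\bar h\,(1+o(1)).$$

Eventually $\tilde p>0$ on $B_{1/2}$. Testing against $\chi$ then gives $\|\lambda\tilde p_+-p\|_{L^2(B)}\ge c\bar h$ for all $\lambda\ge1/2$. For $\lambda<1/2$, the error is at least $\|p\|_2/2$, because $\|\tilde p\|_2\le\|p\|_2$.

Finally, let $\epsilon=c_1m^{-2/\gamma}$ with $c_1$ small. By (3), $\mathbb P(h_m(q)\le\epsilon)\le1/8$ for every $q$. By Markov's inequality, with probability at least $3/4$ we have $h_m>\epsilon$ on half of the sphere, and so $\bar h\ge\epsilon/2$.

*Part 3.* Each subject independently draws $V$ from the planar simulation law with $\sigma=1/2$, a uniform rotation $O$, and $\rho\in(0,1)$ with $\mathbb P(\rho\le\epsilon)=\epsilon^{1/4}$. Given these, its noise is
$$v=V^{1/2}O\big(\sqrt{1-\rho}\,X_1+\sqrt\rho\,X_2\big),$$
where $X_1$ is uniform on $\{\pm1\}^2$ and $X_2\sim\mathcal N(0,I)$ is independent. This noise has a symmetric pdf and covariance $V$. With $y=O^\top V^{1/2}t$, which satisfies $|y|\le|t|$,
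$$\varphi_\nu(t)=e^{-\rho|y|^2/2}\cos\big(\sqrt{1-\rho}\,y_1\big)\cos\big(\sqrt{1-\rho}\,y_2\big).$$

Fix $t$, and let constants depend on it. If $|t|<\pi$, then $\varphi_\nu(t)$ is bounded away from $-1$. By (9), $\Phi_m(t)\to1$ almost surely.

Suppose now that $\pi<|t|<\sqrt2\pi$. On the disc of radius $|t|$, the function $\cos y_1\cos y_2$ equals one only at the origin, where its maximum is nondegenerate. For small $\epsilon$, the inequality $\varphi_\nu(t)\ge1-\epsilon$ therefore forces both $(1-\rho)|y|^2\le C\epsilon$ and $\rho|y|^2\le C\epsilon$. Since $|y|^2=t^\top Vt$, (3) gives
$$\mathbb P(\varphi_\nu(t)\ge1-\epsilon)\le C\epsilon^{3/2}.$$

On the other hand, $|y|^2$ has a density bounded below near $\pi^2$. To see this, condition on $\lambda_{\min}(V)$ and on a top eigenvector close to $t/|t|$, and note that $\pi^2/|t|^2\in(1/2,1)$. The direction of $y$ is uniform and independent of $|y|$. Considering the event that $|y-\pi e_1|\le c\sqrt\epsilon$ and $\rho\le c\epsilon$, we get
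$$\mathbb P(\varphi_\nu(t)\le-1+\epsilon)\ge c\,\epsilon^{5/4}.$$
Take $\epsilon=m^{-3/4}$. With probability tending to one, some subject has a value at most $-1+\epsilon$ and none has a value at least $1-\epsilon$. Thus $\Phi_m(t)\to-1$ in probability.

It remains to choose $p$. Let $\varphi_{p^*}$ be the normalized self-convolution of a smooth radial bump that is positive on a disc of radius slightly larger than $\pi/2$ and zero outside it. Then $p^*$ is a Schwartz pdf. Define $p^\sharp$ by reversing the sign of $\varphi_{p^*}$ on $\{|t|>\pi\}$. If the radius is close enough to $\pi/2$, then $p^\sharp(0)>0$ and $\varphi_{p^*}$ is supported in $\{|t|<\sqrt2\pi\}$.

The functions $p^*$ and $p^\sharp$ are real analytic and linearly independent, so they are not proportional near the origin. Hence $\mathcal E(p^\sharp,p^*)>0$. Moreover, $\mathcal E$ is $L^2$-continuous at this pair, because $p^\sharp_+$ is nonzero on $B$.

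Choose a compactly supported smooth pdf $p$ close to $p^*$ in $L^2$. Since $|\Phi_m|\le1$, dominated convergence gives
$$\|\tilde p-p^\sharp\|_2\le\|p-p^*\|_2+o_{\mathbb P}(1).$$
So $\mathcal E(\tilde p,p)\ge c$ with probability tending to one. Finally, shrink space so that the support of $p$ lies in $B$. The rule commutes with this scaling, the error remains bounded below, and the covariances follow a planar simulation law with a smaller $\sigma$. ∎

## 6. Conclusion

For centered noise and compactly supported Sobolev densities, the minimax error in the common density problem is of order $m^{-\min\{s/\gamma,1/a\}}$ for every regular covariance law. Under the planar covariance law simulated by Zhitnikov et al., this is $m^{-\min\{s,3\}/3}$. There the maximum-modulus rule can have error of order $m^{-2/3}$ on a smooth density even with Gaussian noise, and can fail altogether with other symmetric noise. For nonregular laws of type $(a,b)$ with $s<\gamma/a$, we determined the exponent but left a possible factor $m^{o(1)}$. Our constants depend on $d$, and we did not determine the optimal number of samples per subject.
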